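# The Price of Unlocking the Prior: Exact Limits of Bounded Advantage Reweighting in Single-Prompt RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-Corrected RLVR (PC-RLVR) seeks a uniform allocation over correct reasoning modes by multiplying group-relative advantages by weights between $1-\tau$ and $1+\tau$. Its oracle convergence theorem needs a non-summable signal on correct modes, but in that model the expected group-relative signal is summable. We determine what such weights can still achieve on one prompt with binary rewards and finitely many modes. For the small-step limit of KL-regularized improvement, we give in closed form all pairs of accuracy and correct-mode allocation that some weight schedule reaches. From success probability $p_0$, no correct mode's share grows by more than $G=p_0^{-2\tau/(1-\tau)}$. For a sampled KL update with any group size, $k$ draws from the corrected policy cover, in expectation, no more correct modes than $Gk$ draws from the prior-locked policy, and $G$ is optimal. Under tabular softmax gradient flow, every correct mode that starts below $(1-\tau)/(1+\tau)$ times the geometric mean of the correct probabilities goes extinct. This constant is also optimal. Finally, for the KL flow, an integral test decides which unbounded weights can give all correct modes a probability floor independent of their initial shares.

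## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) can raise the probability of success without spreading it over different correct solutions. Anonymous (under review) calls the exact form of this effect *prior locking*: KL-regularized improvement with binary rewards preserves the conditional distribution over correct modes. That paper's remedy, PC-RLVR, gives larger weights to less likely behavior. Its Theorem 3.3 proves convergence to the uniform allocation $q^*$ when the signal $a_t$ on correct modes satisfies $\sum_t a_t=\infty$.

The practical algorithm applies bounded weights to advantages that are already centered within a rollout group. Appendix E of that paper observes that rebalancing may stop early, since these advantages vanish once every rollout succeeds. It does not say how much rebalancing is possible before then. In particular, it leaves open whether better weights, perhaps computed from exact mode probabilities, would recover the oracle guarantee.

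We answer this by treating the weights as a control. With centered advantages, reinforcing correct modes consumes incorrect probability mass. The initial failure odds are therefore a finite budget, and each target allocation has a price that can be computed exactly.

Our contributions, all for one prompt with binary rewards, are:

- **The exact reachable set.** For the KL flow with bounded weights, one inequality decides whether an accuracy–allocation pair is reachable (Theorem 3.2). It gives a necessary and sufficient condition for reaching $q^*$.
- **Limits for other updates.** We prove an optimal coverage bound for a sampled KL update (Theorem 4.1) and an extinction threshold with optimal constant for tabular softmax gradient flow (Theorem 4.2). A distance bound covers natural gradient flow for any smooth policy class that can represent the unweighted advantage (Proposition 4.3).
- **What unlocking requires.** For the KL flow, we identify the bounded schedule that is best for the rarest correct mode. We also find the growth of weights that is necessary and sufficient for a floor independent of the initial shares (Section 5).

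## 2 Related Work

**Allocation among correct modes.** Without reweighting, KL geometry preserves the distribution over correct responses (Anonymous, under review; Dymetman, 2026; Hou et al., 2026). Softmax gradient flow instead favors the most likely correct mode and ends in winner-take-all (Rad et al., 2026; Sinha et al., 2026; d'Aliberti et al., 2026). These results concern fixed update rules. Our limits hold for all bounded reweightings at once, including those that know the mode probabilities.

**Rarity-aware credit.** He et al. (2025) favor unlikely correct responses. Lochab et al. (2026) redistribute positive advantage and show that the uniform-correct policy uniquely optimizes their objective. Sinha et al. (2026) rescale rewards by inverse probabilities before centering, which falls outside our class. Closest to PC-RLVR is ExPPO (Jin et al., 2026), which applies bounded, sign-preserving multipliers followed by a shared normalization. Its analysis gives local conditions for improved mode discovery under one KL step. We determine the total effect of arbitrarily many small steps, and we know of no earlier characterization of this reachable set.

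**Mathematical tools.** Passing from replicator dynamics to unnormalized populations is classical (Hofbauer & Sigmund, 1998), and our sampled update is an urn scheme (Pemantle, 2007). Proposition 4.3 combines the projection view of natural gradients (Kakade, 2001) with the variance bound of Bhatia & Davis (2000). The integral in Theorem 5.2 is that of Osgood (1898).

## 3 The Rebalancing Budget of Group-Relative Updates

### 3.1 Prior locking under centered feedback

Fix a prompt with finitely many modes and rewards $r_m\in\{0,1\}$. Let $\mathcal C$ be the set of $K\ge2$ correct modes. Assume that some mode is incorrect and that the initial distribution $q_0$ has full support. For a distribution $q$, write

$$p=q(\mathcal C),\qquad x=q(\cdot\mid\mathcal C),\qquad o=(1-p)/p$$

for its success probability, its *allocation*, and its failure odds. The target $q^*$ is uniform on $\mathcal C$.

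In a group of $N\ge2$ independent rollouts, group-relative advantages $A_i$ depend only on the rewards and sum to zero (Shao et al., 2024). They vanish when all rewards agree. Otherwise they take one positive value on correct rollouts and one negative value on the rest. Hence $a_t=\mathbb E[A_1\mid\text{correct}]$ and $b_t=\mathbb E[A_1\mid\text{incorrect}]$ are bounded for fixed $N$ and satisfy

$$a_t>0,\qquad p_ta_t+(1-p_t)b_t=0. \tag{1}$$

Now multiply each $A_i$ by a weight in $[1-\tau,1+\tau]$, where $0<\tau<1$. The weight may depend on the history and the whole group. Since the reward fixes the sign of $A_i$, the expected signal on mode $m$ is $a_tw_t(m)$ or $b_tw_t(m)$, with $w_t(m)$ in the same interval. We absorb the factor $1-\tau$ into the step size and allow a separate floor on incorrect modes:

$$1\le w_t(m)\le\Lambda\quad(m\in\mathcal C),\qquad w_t(m)\ge\nu\quad(m\notin\mathcal C), \tag{2}$$

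where $\Lambda>1$ and $\nu>0$. The weights of PC-RLVR satisfy (2) with

$$\Lambda=\frac{1+\tau}{1-\tau},\qquad\nu=1,$$

for every choice of its historical reference, scale $\gamma$ and attenuation $\kappa$. Our constructions use weight exactly $\nu$ on incorrect modes, so for $\nu=1$ the bounded ones stay within $[1,\Lambda]$.

The KL-regularized improvement step is

$$q_{t+1}(m)\propto q_t(m)\begin{cases}\exp(\eta_ta_tw_t(m)),&m\in\mathcal C,\\ \exp(\eta_tb_tw_t(m)),&m\notin\mathcal C.\end{cases} \tag{3}$$

We first examine the oracle rule $w_t(m)=\phi(q_t(m))$, under the step-size condition of its convergence theorem.

**Proposition 3.1 (The oracle correction stays partly locked).** *Let $\phi:(0,1]\to(0,\infty)$ be continuously differentiable and decreasing. Let $L$ be the maximum of $-v\phi'(v)$ on $[\min_{\mathcal C}q_0,1]$. Run (3) with $w_t(m)=\phi(q_t(m))$ and constant $\eta>0$. Suppose that (1) holds, $a_t-b_t\le\bar d$, and $\eta a_tL\le\zeta<1$. Then*

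$$\eta\sum_{t\ge0}a_t\le W:=\frac{\log(1/p_0)}{\phi(1)}+\eta\bar d\,(1-p_0).$$

*For all $T$ and all correct modes with $q_0(m)>q_0(m')$,*

$$\log\frac{q_T(m)}{q_T(m')}\ge e^{-LW/(1-\zeta)}\log\frac{q_0(m)}{q_0(m')}. \tag{4}$$

Under these conditions, the oracle rule fails to converge to $q^*$ from every nonuniform initial allocation. We next ask what the best weights can do.

### 3.2 The exact reachable set

By (1), the unweighted signal on mode $m$ is $(a_t-b_t)(r_m-p_t)$. The first factor only changes the clock, so the small-step limit of (3) is the *KL flow*

$$\dot q(m)=q(m)\big(f(m)-\mathbb E_qf\big),\qquad f(m)=(r_m-p)\,w_t(m). \tag{5}$$

Call $(x,o)$ *reachable* if some measurable, locally bounded weights satisfying (2) produce it at a finite time or as $t\to\infty$.

For an allocation $x$ with full support, put $s=1/(\Lambda-1)$ and $\rho_m=x(m)/x_0(m)$, and define

$$\Gamma(x)=\frac{\rho_{\max}^{\,s}}{\rho_{\min}^{\,1+s}},\qquad
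\Psi(x)=\frac1{1+s}\sum_{m\in\mathcal C}x_0(m)\Big(\frac{\rho_{\max}}{\rho_m}\Big)^{s}+\frac{s}{1+s}\,\Gamma(x). \tag{6}$$

**Theorem 3.2 (Exact reachable set).** *For the KL flow with weights (2), a pair $(x,o)$ with $o\ge0$ is reachable if and only if $x$ has full support on $\mathcal C$ and*

$$\nu\big(\Psi(x)-1\big)+o\,\Gamma(x)\le o_0. \tag{7}$$

*Every reachable pair is attained using only the weights $1$ and $\Lambda$ on correct modes and $\nu$ on incorrect modes.*

The first term of (7) is the price of the allocation, and the second accounts for the errors that remain. The cheapest schedule boosts each mode as late as possible, because a mode that grows early also consumes the budget early.

Finite steps obey nearly the same law.

**Proposition 3.3 (Finite steps).** *Run (3) under (1) and (2), and fix $\Delta>0$. If $\log(o_t/o_{t+1})\le\Delta$ for all $t$, then every iterate satisfies (7) with $\nu e^{-\Delta}$ in place of $\nu$. Conversely, every $x$ with full support and $\nu(\Psi(x)-1)<o_0$ is reached in finitely many such steps, for suitable weights and step sizes.*

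To state the consequences, define

$$G=(1+o_0/\nu)^{\Lambda-1},\qquad M_g(v)=\frac{gv}{1+(g-1)v}.$$

The map $M_g$ multiplies the odds of $v$ by $g$. For the weight range of PC-RLVR, $G=p_0^{-2\tau/(1-\tau)}$.

**Corollary 3.4 (Amplification and uniform coverage).** *For the KL flow with weights (2):*

1. *Every reachable allocation satisfies $x(S)\le M_G(x_0(S))\le Gx_0(S)$ for all $S\subseteq\mathcal C$.*
2. *Let $\Psi^*$ be the value of $\Psi$ at the uniform allocation. Then $q^*$ is reachable if and only if $\nu(\Psi^*-1)\le o_0$. For $\nu=1$, this reads $p_0\Psi^*\le1$.*
3. *With $\iota=\max x_0/\min x_0$, we have $\iota^s\le\Psi^*\le K\iota^s$.*

In particular, weights in $[1-\tau,1+\tau]$ can reach $q^*$ only if

$$\tau\ge\frac{\log\iota}{\log\iota+2\log(1/p_0)}.$$

No fixed $\tau<1$ works for all initial allocations.

## 4 Finite Rollouts and Parameterized Policies

### 4.1 Coverage under sampled updates

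Draw $m_1,\dots,m_N$ independently from $q_t$. Assign weights $w_i$ that obey the bounds (2) and may depend on the history and the whole group. We use the sampled surrogate with the penalty in the trust-region direction,

$$\frac1N\sum_iA_iw_i\log q(m_i)-\frac1{\eta_t}\mathrm{KL}(q_t\|q).$$

Its maximizer is

$$q_{t+1}(m)\propto q_t(m)+\frac{\eta_t}{N}\sum_{i:\,m_i=m}A_iw_i, \tag{8}$$

provided that all entries on the right are positive. Call $\eta_t\ge0$ *admissible* if it ensures this positivity and depends only on the history, the current rewards and the current incorrect rollouts. No other smallness is required.

Let

$$\mathrm{Cov}_k(q)=\sum_{m\in\mathcal C}\big(1-(1-q(m))^k\big).$$

For integer $k$, this is the expected number of distinct correct modes in $k$ draws. We use the same formula for real $k$. Our benchmark is the prior-locked policy $x_0$, which is the limit of the unweighted KL flow.

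**Theorem 4.1 (Optimal coverage bound).** *Run (8) with any $N\ge2$, weights obeying (2), and admissible steps. For every almost surely finite stopping time $T$, every $S\subseteq\mathcal C$ and every $k\ge1$,*

$$\mathbb E\,x_T(S)\le M_G(x_0(S)),\qquad \mathbb E\,\mathrm{Cov}_k(q_T)\le\mathrm{Cov}_{Gk}(x_0). \tag{9}$$

*For all $N,p_0,\Lambda,\nu$ and every $G'\in[1,G)$, there are an instance, a rule, a stopping time $T$ and an integer $k$ with $\mathbb E\,\mathrm{Cov}_k(q_T)>\mathrm{Cov}_{G'k}(x_0)$.*

In this model, all of training with bounded correction is worth at most a factor $G$ in the sampling budget. For $\tau=0.2$ and $p_0=1/2$, that factor is $\sqrt2$. The modes in (8) may also be individual responses, with $S$ a latent reasoning mode. The theorem therefore covers response-level weights.

### 4.2 Gradient updates

Let $q=\operatorname{softmax}(z)$, with one logit per mode. Up to a change of clock, the expected weighted policy gradient gives

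$$\dot z_m=q(m)\big(f(m)-\mathbb E_qf\big), \tag{10}$$

with $f$ as in (5). Here bounded weights cannot even preserve rare modes.

**Theorem 4.2 (Extinction threshold).** *Run (10) with measurable weights in $[1,\Lambda]$ on all modes. Let $\bar q_0=\big(\prod_{m\in\mathcal C}q_0(m)\big)^{1/K}$.*

1. *Every correct mode with $q_0(m)<\bar q_0/\Lambda$ satisfies $x_t(m)\to0$.*
2. *For every $c>1/\Lambda$ and $p_0\in(0,1)$, there is an instance, with $K$ sufficiently large, in which some correct mode has $q_0(m)<c\,\bar q_0$ and suitable weights give $q_t\to q^*$.*

For $\tau=0.2$, the threshold is two thirds of the geometric mean.

A finite budget also exists outside tabular models. Let $\pi_\theta$ be a smooth policy with full support on a finite response set, and let the reward $R$ be constant on each mode. Write $\psi=\nabla_\theta\log\pi_\theta$, $F=\mathbb E[\psi\psi^\top]$ and $A=R-p$.

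**Proposition 4.3 (General natural gradients).** *Let $\dot\theta=F^+\mathbb E[Aw\psi]$, with response weights $w\in[1,\Lambda]$. Suppose that along the trajectory $A$ is a linear combination of the coordinates of $\psi$. Then for all $t$,*

$$\arccos\sum_{m\in\mathcal C}\sqrt{x_0(m)x_t(m)}\le\frac{\Lambda-1}{2\sqrt\Lambda}\operatorname{artanh}\sqrt{1-p_0}. \tag{11}$$

The hypothesis on $A$ says that the policy class can follow the unweighted KL flow. The bound does not depend on the number of parameters or modes. We do not claim that it is sharp.

## 5 Consequences for Correction Design

### 5.1 The controlled example of PC-RLVR

The controlled experiment of Anonymous (under review) has $p_0=0.4$ and $x_0=(0.7,0.175,0.075,0.05)$. It uses $\tau=0.8$ and prescribed signals, while the language-model runs use $\tau\in\{0.2,0.5\}$. Table 1 evaluates our formulas at this initialization.

**Table 1:** Limits under centered advantages with $\nu=1$. Values are rounded.

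| $\tau$ | Factor $G$ | $\Psi^*$ | Largest $p_0$ permitting $q^*$ | KL flow can reach $q^*$ from $p_0=0.4$ | Modes that Theorem 4.2 forces extinct |
|---|---|---|---|---|---|
| 0.2 | 1.58 | 412 | 0.0024 | no | 2 |
| 0.5 | 6.25 | 5.55 | 0.18 | no | 0 |
| 0.8 | 1526 | 1.59 | 0.63 | yes | 0 |

At both values used for language models, no weight schedule brings the KL flow to $q^*$, even in this four-mode example.

### 5.2 The best bounded correction

For $\lambda\in[\min x_0,\max x_0]$, let $x^\lambda(m)\propto\max\{x_0(m),\lambda\}$.

**Corollary 5.1 (Water-filling is max–min optimal).** *For the KL flow with weights (2), if $(x,o)$ is reachable, then so is $(x^\lambda,o)$ for some $\lambda$ with $\min x^\lambda\ge\min x$. This pair is reached in two phases, with weight $\nu$ on incorrect modes throughout. In the first, the currently least probable correct modes receive weight $\Lambda$ and the other correct modes receive $1$. In the second, all correct modes receive $1$.*

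### 5.3 What unlocking requires

One way to enlarge the budget is to weaken negative updates. By Corollary 3.4, $q^*$ is reachable from a nonuniform allocation exactly when $\nu\le o_0/(\Psi^*-1)$. The attenuation $\kappa$ of PC-RLVR reduces only weights above the midpoint of its range, so it does not lower this floor.

Another way is to let weights grow on rare modes. Let $\phi:(0,1]\to[1,\infty)$ be continuous and nonincreasing. Call weights *$\phi$-bounded* if $1\le w_t(m)\le\phi(q_t(m))$ on correct modes and $w_t(m)\ge1$ on incorrect modes.

**Theorem 5.2 (Integral test for a coverage floor).** *Every KL flow with $\phi$-bounded weights satisfies*

$$\int_{q_0(m)}^{p_0x_t(m)}\frac{dv}{v\phi(v)}\le\log\frac1{p_0}\qquad(m\in\mathcal C,\ t\ge0). \tag{12}$$

*Conversely, take weights $\min\{\phi(q(m)),1/q(m)\}$ on correct modes and $1$ elsewhere. Then $p_t\to1$, the quantity $\mu_t=\min_{\mathcal C}q_t$ is nondecreasing, and*

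$$\int_{\mu_0}^{\mu_\infty}\Big(\frac1{v\phi(v)}+1\Big)dv\ge\frac{(1-p_0)^2}{2K}. \tag{13}$$

*Hence, for fixed $K$ and $p_0$, $\phi$-bounded weights can guarantee all correct modes a positive asymptotic probability floor independent of $x_0$ if and only if*

$$\int_0^1\frac{dv}{v\phi(v)}<\infty.$$

Weights linear in surprisal narrowly fail this test. For $\phi(v)=1+\gamma\log(1/v)$, inequality (12) gives $q_t(m)\le C\,q_0(m)^{p_0^\gamma}$, with $C$ depending only on $p_0$ and $\gamma$. The envelope $(1+\log(1/v))^{1+\epsilon}$ passes for every $\epsilon>0$.

## 6 Conclusion and Discussion

In the models studied here, the gap between PC-RLVR and its oracle cannot in general be closed by estimating mode probabilities more accurately. Bounded weights on centered advantages have an exact reach in the KL flow, an optimal coverage factor under sampling, and an extinction threshold under softmax gradient flow.

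The order of operations matters. If one weights the rewards first and then subtracts a common baseline, the baseline cancels in (3). The oracle theorem of Anonymous (under review) then applies with $a_t=1$ and $b_t=0$. Our results measure what is lost by centering first. Appendix B discusses their scope.

## A Proofs of Main Theoretical Results

Throughout, $w_+$ and $w_-$ denote the $q$-averages of the weights conditional on a correct and an incorrect mode, respectively. Thus $\mathbb E_qf=p(1-p)(w_+-w_-)$.

### A.1 Proof of Proposition 3.1

**The signal is summable.** Let $\xi_t=-\log o_t$ and $d_t=\eta\phi(1)(a_t-b_t)$. All weights are at least $\phi(1)$, so $\xi_{t+1}-\xi_t\ge d_t$. The function $1/(1+e^\xi)$ is decreasing and equals $1-p_t$ at $\xi_t$. Therefore

$$d_t(1-p_{t+1})\le\int_{\xi_t}^{\xi_{t+1}}\frac{d\xi}{1+e^\xi}=\log\frac{p_{t+1}}{p_t}.$$

By (1), $a_t=(1-p_t)(a_t-b_t)$. Hence

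$$\eta\phi(1)a_t=d_t(1-p_t)\le\log\frac{p_{t+1}}{p_t}+\eta\phi(1)\bar d\,(p_{t+1}-p_t).$$

Summing over $t$ gives $\eta\sum_ta_t\le W$.

**Log-ratios contract by a bounded factor.** Suppose that all correct probabilities at time $t$ are at least $\min_{\mathcal C}q_0$. For correct modes with $\lambda_t:=\log(q_t(m)/q_t(m'))\ge0$, the definition of $L$ gives $\phi(q_t(m'))-\phi(q_t(m))\le L\lambda_t$. Thus

$$\lambda_{t+1}\ge(1-\eta a_tL)\lambda_t\ge0.$$

In particular, the order of the correct modes is preserved. The least likely correct mode has the largest multiplier in (3), so its probability does not decrease. The supposition therefore holds for all $t$ by induction, as in Lemma A.1 of Anonymous (under review). Multiplying the inequalities and using $1-v\ge e^{-v/(1-\zeta)}$ on $[0,\zeta]$ proves (4). ∎

### A.2 Proof of Theorem 3.2

A *budget path* consists of absolutely continuous functions $(y_m)_{m\in\mathcal C}$ and $y_-\ge0$ on an interval $[0,U]$. With $Y=\sum_{m\in\mathcal C}y_m$, they satisfy

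$$y_m(0)=x_0(m),\qquad y_-(0)=o_0,\qquad y_m\le y_m'\le\Lambda y_m,\qquad y_-'\le-\nu Y \tag{14}$$

almost everywhere. Its *endpoint* is $(x,o)=(y(U)/Y(U),\,y_-(U)/Y(U))$. Since $Y(u)\ge e^u$, every budget path has

$$e^U\le B:=1+o_0/\nu. \tag{15}$$

**Lemma A.1 (Linearization).** *Every reachable pair is the endpoint of a budget path. Conversely, the endpoint of a budget path with piecewise constant rates $y_m'/y_m$ and with $y_-'=-\nu Y$ is reachable, using those rates as weights on correct modes and $\nu$ on incorrect modes.*

*Proof.* Given a flow, define $y_m=(q_0(m)/p_0)\exp\int_0^tf(m)$ for all modes. Then $q\propto y$. Let $y_-$ be the sum over incorrect modes, so that $py_-=(1-p)Y$. We obtain

$$\dot y_m=(1-p)w(m)y_m\quad(m\in\mathcal C),\qquad \dot y_-=-pw_-y_-=-(1-p)w_-Y.$$

In the clock $du=(1-p)\,dt$, these equations imply (14). By (15), $u$ has a finite limit as $t\to\infty$. The functions are monotone and bounded, so the path extends to this limit.

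For the converse, $y_-$ is strictly decreasing and hence positive on $[0,U)$. Split it among incorrect modes in proportion to $q_0$, normalize, and set $dt=du/(1-p)$. Reversing the computation gives (5). If $y_-(U)>0$, the endpoint is reached in finite time. If $y_-(U)=0$, then $1-p=O(U-u)$, so it is reached as $t\to\infty$. ∎

**Lemma A.2 (The latest boost is cheapest).** *Let $0\le g_m\le U/s$ and define*

$$\underline y_m(u)=x_0(m)\exp\max\{u,\ U+g_m-\Lambda(U-u)\}.$$

*This function has rate $1$ before $U-sg_m$ and rate $\Lambda$ afterwards. Every budget path with $y_m(U)=x_0(m)e^{U+g_m}$ satisfies $y_m\ge\underline y_m$. Moreover,*

$$\int_0^U\underline y_m\,du=x_0(m)\Big(\frac{e^{U-sg_m}+s\,e^{U+g_m}}{1+s}-1\Big). \tag{16}$$

*Proof.* Integrate $(\log y_m)'\ge1$ forward from $0$, and $(\log y_m)'\le\Lambda$ backward from $U$. This gives the two lower bounds in the maximum, which cross at $U-sg_m$. Integrating the two exponential pieces and using $1/\Lambda=s/(1+s)$ gives (16). ∎

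**Necessity.** Take a budget path with endpoint $(x,o)$ and write $y_m(U)=x_0(m)e^{U+g_m}$. By (14), $0\le g_m\le U/s$, and $x$ has full support. Put

$$\ell_m=\log(\rho_m/\rho_{\min}),\qquad D=\max_m\ell_m,\qquad g=\min_mg_m\ge0.$$

Then $g_m=g+\ell_m$ and $U\ge s(g+D)$. Consequently,

$$U-sg_m\ge s(D-\ell_m),\qquad U+g_m\ge sD+\ell_m.$$

We have $e^{s(D-\ell_m)}=(\rho_{\max}/\rho_m)^s$. Since $\sum_mx_0(m)\rho_m=1$, we also have $\sum_mx_0(m)e^{sD+\ell_m}=\Gamma(x)$. Together with Lemma A.2, these give

$$Y(U)\ge\Gamma(x),\qquad\int_0^UY\,du\ge\Psi(x)-1. \tag{17}$$

Hence $o\,\Gamma(x)\le oY(U)=y_-(U)\le o_0-\nu(\Psi(x)-1)$, which is (7).

**Sufficiency.** Assume (7). Take $U=sD$, $g_m=\ell_m$, $y_m=\underline y_m$ and $y_-'=-\nu Y$. Both inequalities in (17) become equalities. Thus $y_-(U)\ge o\,\Gamma(x)\ge0$, and this is a budget path with endpoint $(x,\tilde o)$ for some $\tilde o\ge o$.

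Continue with rate $1$ on all correct modes and $y_-'=-\nu Y$. The allocation stays at $x$, while $y_-/Y$ decreases continuously to zero within a finite interval. Stop when it equals $o$ and apply Lemma A.1. ∎

### A.3 Proof of Proposition 3.3

Start from the unnormalized masses $q_0/p_0$. Interpolate step $t$ over a clock interval of length $\eta_ta_t$. On it, let each correct mass grow at rate $w_t(m)$, and let each incorrect mass decay at rate $w_t(m)|b_t|/a_t$. This reproduces (3).

By (1), $|b_t|/a_t=1/o_t$. The interpolated odds $o(u)=y_-/Y$ decrease from $o_t$ to $o_{t+1}$. Hence

$$-y_-'\ge\frac{\nu y_-}{o_t}=\nu\,\frac{o(u)}{o_t}\,Y\ge\nu e^{-\Delta}Y. \tag{18}$$

The interpolation is a budget path for $\nu e^{-\Delta}$, so the necessity argument applies.

For the converse, use the schedule on $[0,sD]$ from the sufficiency argument, with weight $\nu$ on incorrect modes. Partition this interval with mesh at most $\epsilon$, including all switching times. Choose each $\eta_ta_t$ to be the length of the corresponding piece. The correct masses follow the schedule exactly and end at allocation $x$.

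The first inequality in (18) is now an equality, so $-y_-'\le\nu Y$. Therefore $o_t\ge\underline o:=(o_0-\nu(\Psi(x)-1))/\Gamma(x)>0$. Each step satisfies $\log(o_t/o_{t+1})\le\epsilon(\Lambda+\nu/\underline o)$, which is at most $\Delta$ for small $\epsilon$. ∎

### A.4 Proofs of Corollaries 3.4 and 5.1

**Corollary 3.4.** Along a budget path, the odds of $S$ within $\mathcal C$ grow by at most $e^{(\Lambda-1)U}$. By (15), this is at most $G$, proving part 1. Part 2 is (7) with $o=0$.

For part 3, the uniform target has $e^D=\iota$. Its optimal path gives $\Psi^*-1=\int_0^{sD}Y\,du\ge\iota^s-1$. For the upper bound, use (6) with $(\rho_{\max}/\rho_m)^s\le\iota^s$ and $\Gamma=\iota^sK\max x_0\le K\iota^s$. ∎

**Corollary 5.1.** Take a budget path with endpoint $(x,o)$, with $U$ and $g_m$ as in Appendix A.2. Set

$$\lambda=\min\Big\{\max x_0,\ \min_mx_0(m)e^{g_m}\Big\},\qquad \tilde g_m=\log\frac{\max\{x_0(m),\lambda\}}{x_0(m)}\in[0,g_m].$$

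If $\lambda=\max x_0$, then $x^\lambda$ is uniform and $\min x^\lambda\ge\min x$. Otherwise,

$$\min x=\frac{\lambda}{\sum_mx_0(m)e^{g_m}}\le\frac{\lambda}{\sum_mx_0(m)e^{\tilde g_m}}=\min x^\lambda.$$

The functions of Lemma A.2 for $(U,\tilde g)$ lie below the original $y_m$. With $y_-'=-\nu Y$, they form a budget path with allocation $x^\lambda$ and final odds at least $o$. By (7), $(x^\lambda,o)$ is reachable.

In the optimal schedule for $x^\lambda$, we have $\ell_m=\tilde g_m$. A mode with $x_0(m)<\lambda$ therefore switches to weight $\Lambda$ at $u=s\log(x_0(m)/\min x_0)$. This is exactly when the smallest mass, $e^{\Lambda u}\min x_0$, reaches $e^ux_0(m)$. The other modes are never boosted. This is the stated rule. ∎

### A.5 Proof of Theorem 4.1

For $g\ge1$, the map $M_g$ is increasing and concave on $[0,1]$. It is nondecreasing in $g$, and $M_g\circ M_{g'}=M_{gg'}$. Put $G_t=(1+o_t/\nu)^{\Lambda-1}$. We show that $M_{G_t}(x_t(S))$ is a supermartingale.

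**One step.** Condition on the history, the current rewards and the incorrect rollouts. This fixes $\eta_t$, and the correct rollouts remain independent with law $x_t$. If all rewards agree or $\eta_t=0$, nothing changes. Otherwise let

$$h=\frac{\eta_t}{Np_t}\sum_{i:\,m_i\in\mathcal C}A_i>0.$$

Divide the right side of (8) by $p_t$. The correct mass is then at least $1+h$. Since the advantages sum to zero, the incorrect mass is at most $o_t-\nu h$. Thus $1+o_{t+1}/\nu\le(1+o_t/\nu)/(1+h)$, and

$$1\le G_{t+1}\le\bar G:=G_t(1+h)^{1-\Lambda}.$$

Let $v=x_t(S)$, and let $V$ be the fraction of correct rollouts in $S$. Its conditional mean is $v$. The new share of $S$ is largest when $S$ receives weight $\Lambda$ and the other correct modes receive $1$. Therefore

$$x_{t+1}(S)\le\frac{v+h\Lambda V}{1+h+h(\Lambda-1)V}.$$

The derivative of the right side in $V$ is the positive constant $h\Lambda(1+h)-vh(\Lambda-1)$ divided by the squared denominator. The right side is therefore concave in $V$. Jensen's inequality gives

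$$\mathbb E\,x_{t+1}(S)\le M_g(v),\qquad g=1+\frac{(\Lambda-1)h}{1+h}\le(1+h)^{\Lambda-1},$$

where the last step uses $h/(1+h)\le\log(1+h)$. A second application of Jensen's inequality yields

$$\mathbb E\,M_{G_{t+1}}(x_{t+1}(S))\le M_{\bar G}(M_g(v))=M_{\bar Gg}(v)\le M_{G_t}(v).$$

**Coverage.** The supermartingale is bounded and dominates $x_t(S)$. Optional stopping proves the first part of (9). For $v<1$, Bernoulli's inequality gives

$$1-M_G(v)=\Big(1+\frac{Gv}{1-v}\Big)^{-1}\ge(1-v)^G.$$

Since $q_T(m)\le x_T(m)$, convexity now gives

$$\mathbb E(1-q_T(m))^k\ge(1-\mathbb E\,x_T(m))^k\ge(1-x_0(m))^{Gk}.$$

Summing over correct modes proves the second part.

**Sharpness: a limiting path.** Take one incorrect mode and $x_0=(1-\epsilon,\epsilon)$. Give the correct modes weights $w(1)=1$ and $w(2)=\Lambda$, and give the incorrect mode weight $\nu$. For $0<U<\log B$, consider

$$y_1=(1-\epsilon)e^u,\qquad y_2=\epsilon e^{\Lambda u},\qquad y_-=o_0-\nu\int_0^uY.$$

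Let $q$ be the normalized endpoint. As $\epsilon\to0$, we have $y_-(U)\to\nu(B-e^U)>0$ and

$$\frac{q(2)}{\epsilon}\to\frac{e^{\Lambda U}}{e^U+\nu(B-e^U)}.$$

The right side tends to $G$ as $U\uparrow\log B$. Fix $U$ and then $\epsilon$ so that $y_-(U)>0$ and $q(1)\ge q(2)>G'\epsilon$. Then $1-q(2)<(1-\epsilon)^{G'}$. For a large integer $k$,

$$\mathrm{Cov}_k(q)\ge2-2(1-q(2))^k>2-(1-\epsilon)^{G'k}\ge\mathrm{Cov}_{G'k}(x_0).$$

**Sharpness: sampling.** On each of the first $n$ groups with mixed rewards, choose $\eta_t$ so that $h=U/n$. In unnormalized variables, (8) becomes

$$y_m\leftarrow y_m+hw(m)YV_m,\qquad y_-\leftarrow y_--\nu hY.$$

Here $V_m$ is the fraction of correct rollouts in mode $m$, so $YV_m$ has conditional mean $y_m$. If a step would make $y_-$ nonpositive, set $\eta_t=0$ and stop training. For the analysis only, continue the recursion afterwards with one correct sample per step.

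Throughout, $Y\le e^{\Lambda U}$. Thus $(1+hw(m))^{-j}y_m^{(j)}$ is a martingale in the step index $j\le n$, with increments $O(1/n)$. By Doob's inequality, its maximal deviation is $O(n^{-1/2})$ in $L^2$. The correct masses, and hence $y_-$, converge uniformly in probability to the limiting path.

That path has $y_-$ bounded away from zero, so the probability of an early stop tends to zero. Let $T$ be the time at which training ends, which is almost surely finite. Then $q_T\to q$ in probability, and $\mathbb E\,\mathrm{Cov}_k(q_T)>\mathrm{Cov}_{G'k}(x_0)$ for large $n$. ∎

### A.6 Proof of Theorem 4.2

Use the clock $du=p(1-p)\,dt$ and put $\sigma=(1-p)w_++pw_-\ge1$. Equation (10) becomes

$$z_m'=x(m)\big(\sigma+w(m)-w_+\big)\quad(m\in\mathcal C),$$

$$z_j'=-\frac{q(j)}{1-p}\big(w(j)+(1-p)(w_+-w_-)\big)\quad(j\notin\mathcal C).$$

All these derivatives are at most $2\Lambda$ in absolute value. If $u$ stayed bounded as $t\to\infty$, the logits would stay bounded. Then $p(1-p)$ would be bounded away from zero, a contradiction. Hence $u\to\infty$.

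Let $\bar z$ be the mean correct logit and $Z=\sum_{m\in\mathcal C}e^{z_m}$. Then $\bar z'=\sigma/K$ and $Z\ge Ke^{\bar z}\to\infty$.

**Part 1.** Since $\sigma+w(m)-w_+\le\sigma+\Lambda-1\le\Lambda\sigma$,

$$-(e^{-z_m})'\le\frac{\Lambda\sigma}{Z}\le\frac{\Lambda\sigma}{K}e^{-\bar z}=-\Lambda(e^{-\bar z})'.$$

Thus $e^{-z_m}-\Lambda e^{-\bar z}$ is nondecreasing. It starts positive exactly when $q_0(m)<\bar q_0/\Lambda$. In that case $z_m$ is bounded above, and $x(m)=e^{z_m}/Z\to0$.

**Part 2.** Choose $c'\in(1/\Lambda,\min\{c,1\})$ and $K$ with $(c')^{1-1/K}<c$. Give modes $2,\dots,K$ equal initial probabilities, and give mode $1$ a probability $c'$ times as large. Then $q_0(1)/\bar q_0=(c')^{1-1/K}<c$.

Use weight $\Lambda$ on mode $1$ and weight $1$ on all other modes. Modes $2,\dots,K$ remain equal by symmetry. Put $v_m=e^{-z_m}$ and $d\chi=du/Z$. Then $dv_m/d\chi=-w(m)+p(w_+-1)$, so

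$$\frac{d(v_1-v_2)}{d\chi}=-(\Lambda-1),\qquad\frac{dv_2}{d\chi}\ge-1.$$

The gap closes at $\chi^*=v_2(0)(1/c'-1)/(\Lambda-1)<v_2(0)$. Until then, $v_1\ge v_2\ge v_2(0)-\chi^*>0$, so $Z$ is bounded. Since $u\to\infty$, the value $\chi^*$ is reached in finite time.

From then on, use weight $1$ everywhere. The correct logits stay equal and diverge, while the incorrect logits decrease. Hence $q_t\to q^*$. ∎

### A.7 Proof of Proposition 4.3

Work in $L^2(\pi_\theta)$, and let $P$ be the orthogonal projection onto the span of the coordinates of $\psi$. Then $\frac d{dt}\log\pi_\theta=P(Aw)$, $PA=A$, and $\|A\|^2=p(1-p)$.

Let $\mu$ be the mean of $w$ under the probability measure proportional to $A^2\pi_\theta$. Then

$$\dot p=\langle A,P(Aw)\rangle=\langle A,Aw\rangle=\mu\|A\|^2>0.$$

Put $e=P(Aw)-\mu A=P(A(w-\mu))$ and $c=(\Lambda-1)/(2\sqrt\Lambda)$. Since $(\Lambda-w)(w-1)\ge0$, the variance of $w$ under the same measure is at most

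$$(\Lambda-\mu)(\mu-1)=c^2\mu^2-\Big(\frac{(\Lambda+1)\mu}{2\sqrt\Lambda}-\sqrt\Lambda\Big)^2\le c^2\mu^2.$$

Hence $\|e\|\le c\mu\|A\|=c\,\dot p/\|A\|$.

Because $A$ is constant on correct responses, $\frac d{dt}\log x(m)=\mathbb E[e\mid m]-\mathbb E[e\mid\mathcal C]$. The curve $\sqrt{x_t}$ on the unit sphere therefore has speed at most

$$\frac12\sqrt{\mathbb E[e^2\mid\mathcal C]}\le\frac{\|e\|}{2\sqrt p}\le\frac{c\,\dot p}{2p\sqrt{1-p}}.$$

Integrating over $p\in[p_0,1]$ bounds its length by $c\operatorname{artanh}\sqrt{1-p_0}$. The left side of (11) is the spherical distance between its endpoints. ∎

### A.8 Proof of Theorem 5.2

Under (5), $\dot p=p(1-p)\big((1-p)w_++pw_-\big)\ge p(1-p)$. Thus $p_t\uparrow1$ and $\int_0^\infty(1-p)\,dt\le\log(1/p_0)$.

**Upper bound.** Let $v=p_0x(m)$, so that $v\le q(m)$, with equality at $t=0$. Then

$$\frac{d}{dt}\log v=(1-p)(w(m)-w_+)\le(1-p)\phi(q(m))\le(1-p)\phi(v).$$

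Dividing by $\phi(v)$ and integrating proves (12).

**Construction.** Let $\tilde\phi(v)=\min\{\phi(v),1/v\}$, which is continuous, nonincreasing and at least $1$. The vector field is continuous in the interior of the simplex, so a local solution exists. Since $w_+\le\tilde\phi(\mu_t)$ and $w_-=1$, almost everywhere

$$\frac d{dt}\log\mu_t=(1-p)\big(\tilde\phi(\mu_t)-p(w_+-1)\big)\ge(1-p)^2\tilde\phi(\mu_t).$$

Thus $\mu_t$ is nondecreasing, the weights stay bounded, and the solution extends to all times.

Also $pw_+=\sum_{m\in\mathcal C}q(m)\tilde\phi(q(m))\le K$. It follows that $\dot p\le(1-p)(K(1-p)+p^2)\le K(1-p)$, and so

$$\int_{\mu_0}^{\mu_\infty}\frac{dv}{v\tilde\phi(v)}\ge\int_0^\infty(1-p)^2dt\ge\frac1K\int_{p_0}^1(1-p)\,dp=\frac{(1-p_0)^2}{2K}.$$

The inequality $1/(v\tilde\phi(v))\le1/(v\phi(v))+1$ gives (13).

**The test.** If the integral at zero converges, (13) bounds $\mu_\infty$ below by a positive number depending only on $\phi$, $K$ and $p_0$. If it diverges, (12) forces $\sup_tx_t(m)\to0$ as $x_0(m)\to0$, uniformly over all $\phi$-bounded weights. ∎

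## B Limitations and Future Directions

All results concern one prompt with binary rewards. They do not cover transfer between prompts, clipping, Adam, token-dependent weights, or an added entropy or reference penalty. Dividing each response's loss by its length is an extra weight, which our upper bounds accommodate after multiplying $\Lambda$ by the ratio of the longest to the shortest response.

Theorem 4.1 concerns update (8), and the results for parameterized policies concern expected flows. The schedules that attain the reachable set use mode identities and probabilities, so they are benchmarks for practical methods. Our coverage measure counts distinct correct modes, which differs from Pass@$k$ on held-out problems.

None of this contradicts the theorems or benchmark gains reported for PC-RLVR. The exact reachable set for softmax gradient flow, and for several prompts sharing parameters, remains open.
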